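\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\soar}{\texttt{SOAR}}
\newcommand{\pre}{\textsc{Preprocess}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\lcb}{\mathrm{LCB}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\smin}{{\sigma^*}}

\title{\bfseries Any Surviving Source Will Do: A Short Proof of\\
Near-Optimal Regret for Bandits under Heterogeneous Noise}
\author{Claude}
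\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed bandits in which each reward is read through one of
$M$ sources with unknown noise variances. Anand, Luo and Saha bound the
regret of their algorithm \soar\ in terms of the smallest variance
$\smin^2$ by analyzing two coupled bandit problems, one over arms and one
over sources. We give a proof that needs no analysis of the second problem.
The hypothesis of their theorem already implies, with high probability,
that every source left after pruning has variance at most $3\smin^2$.
The usual UCB count then bounds the regret after initialization by
$\tilde O(\min\{\smin^2\sum_{i:\Delta_i>0}1/\Delta_i,\ \smin\sqrt{KT}\})$,
however the surviving sources are chosen. Both bounds of the original
theorem follow, with the original budgets and confidence widths, and the
additive term for adaptive source selection disappears.
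\end{abstract}

\section{Introduction}

The regret of a stochastic bandit algorithm grows with the noise in its
feedback. If several sources of feedback are available, one would like to
pay only for the least noisy of them. \citet{soar} propose \soar\ for this
purpose. It prunes the sources, explores for a fixed time, and then selects
arms by an upper confidence bound (UCB) on the mean and sources by a lower
confidence bound (LCB) on the variance. Their main result, Theorem~5.1,
assumes that some source of variance at least $c^2$ survives the pruning,
where $c$ (their $c^*$) is the pruning tolerance.

\paragraph{Related Work.}
The model, the algorithm and the theorem are due to \citet{soar}, and we
know of no other proof of the theorem.\footnote{All comparisons and
numbering refer to the arXiv text. Versions of \soar\ were also presented at
NeurIPS 2025 and ICML 2026 under the title \emph{Data-Source Adaptive Online
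Learning under Heteroscedastic Noise}.}
Bandit allocation among unbiased estimators of unknown variance was studied
earlier by \citet{neufeld}, and UCB indices with estimated variances by
\citet{audibert}.

Our tools are standard. The final count is that of \citet{auer}; see
\citet{krishnamurthy} for a general account. We use the inequality of
\citet{freedman} in the form given by \citet{beygelzimer}, with a geometric
grid for the random variance as in \citet{bartlett}. We expand a sample
variance by the recursion of \citet{welford}. Applying martingale bounds to
squared deviations from a running mean is also a known idea; see, for
example, \citet{martinez}.

\paragraph{The Existing Analysis.}
The original proof builds variance confidence intervals from fourth moments
and uses them to bound the number of queries to each source. It substitutes
these counts into the counts for the arms and splits the sources at a
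threshold $\gamma$. This leaves three sums, two of which are bounded in
terms of the regret itself.

\paragraph{Overview.}
None of these steps is needed. The original proof records that survivors
have variance at most $\smin^2+c^2$, but the pruning test in fact gives
$\smin^2+\frac23c^2$. The largest surviving variance $\bar\sigma^2$ is at
least $c^2$ by hypothesis, so
\[
 \bar\sigma^2\le\smin^2+\tfrac23\bar\sigma^2,
 \qquad\text{that is,}\qquad \bar\sigma^2\le3\smin^2 .
\]
Every survivor is therefore optimal up to a constant. It remains to check
that the arm index is a valid upper confidence bound, and variance
estimates accurate to a constant factor suffice for that.

\paragraph{Our contributions.}
\begin{enumerate}
\item \textbf{A short proof of a stronger bound.} Theorem~\ref{thm:main}
implies both original bounds and holds for every rule that selects among
the survivors. It rests on three lemmas, proved in
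Appendices~\ref{app:pre} and~\ref{app:adaptive} without any result of
\citet{soar}.
\item \textbf{The pruning samples.} The original text is ambiguous about
whether these samples are reused. We fix a convention in
Remark~\ref{rem:convention} and treat two alternatives in
Appendix~\ref{app:conventions}, which the main proof does not use.
\end{enumerate}

\section{Problem Setting}

There are $K$ arms with means $\mu_i$, and $M$ sources with centered noise
laws $\mathcal D(j)$ of variance $\sigma_j^2$. In round $t\le T$ the learner
picks a pair $(i_t,j_t)$ and sees $X_t=\mu_{i_t}+\varepsilon_t$. Given the
past and this pair, $\varepsilon_t$ has law $\mathcal D(j_t)$. We write
$\E_t$ for the corresponding conditional expectation.

\begin{assumption}
Every $\mu_i$ lies in $[0,\bar\mu]$, and every $\mathcal D(j)$ is supported
on $[-\bar\eta,\bar\eta]$.
\end{assumption}

Let $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\smin=\min_j\sigma_j$.
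The quantity to be bounded with high probability is
$\Reg_T=\sum_{t\le T}\Delta_{i_t}$.

\section{Warm-Up: Estimators and Concentration}\label{sec:warmup}

\paragraph{Notation.}
Fix $\delta\in(0,1)$ and $c,\nu>0$. Put $\ell=\log(12M/\delta)$ and
$L=\log(3KT/\delta)$. The budgets of \soar\ are integers satisfying
\begin{equation}\label{eq:budgets}
 \tau_p\ge\frac{1024\bar\eta^4\ell}{c^4},\qquad
 \alpha=\Big\lceil\frac{\bar\eta^2L}{c^2}\Big\rceil,\qquad
 \beta=\Big\lceil2K+\Big(\frac{4\bar\eta^4}{\nu}
       +\frac{16\bar\eta^4}{c^4}\Big)\log\frac{3MT}{\delta}\Big\rceil .
\end{equation}
\soar\ first samples each source $\tau_p$ times and keeps a set $S$ of
survivors. It then samples each arm $\alpha$ times through one survivor
$\bar j$, and each survivor $\beta$ times on one arm
(Algorithm~\ref{alg:soar}). This initialization ends at a round
$t_0\le T_0:=M\tau_p+K\alpha+M\beta$. The hypothesis of the main theorem is
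the event
\[
 \cH=\{\text{some } j\in S \text{ has } \sigma_j^2\ge c^2\}.
\]
If $c>\bar\eta$ then $\cH$ is empty, and if $T\le T_0$ then
$\Reg_T\le\bar\mu T_0$. In all lemmas and proofs we therefore assume
$c\le\bar\eta$ and $T>T_0$. In particular, $\beta\ge2K+3$ and $T>1024$.

\subsection{\pre}

The first $M\tau_p$ rounds all use one arm $i_0$. Let $\bar X$ be their
average reward, and set
\[
 v_j=\frac1{\tau_p}\sum_{s\le M\tau_p:\,j_s=j}(X_s-\bar X)^2,\qquad
 w=8\bar\eta^2\sqrt{\ell/\tau_p}\le\frac{c^2}4,\qquad
 S=\{j:\ v_j-w\le\min_kv_k+w\}.
\]
The source $\bar j$ is any member of $S$ with
$v_{\bar j}-w\ge c^2/2$.\footnote{The proof of Lemma~\ref{lem:prune} is
unchanged if $v_j$ is centered at the average of source $j$ alone. It is
also unchanged if $w$ is computed with $\delta/3$ in place of $\delta$, as
the original pseudocode can be read, since then $w\le0.301c^2$.}

\begin{lemma}[All Survivors Are Comparable]\label{lem:prune}
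There is an event $\cE_1$ of probability at least $1-\delta/3$ such that,
on $\cH\cap\cE_1$,
\[
 c^2/3\le\smin^2\le\sigma_j^2\le3\smin^2\qquad\text{for all }j\in S.
\]
Moreover, on this event $\bar j$ exists, and every choice of it has
$\sigma_{\bar j}^2\ge\frac49c^2$.
\end{lemma}
\noindent See Appendix~\ref{app:pre} for the proof.

\subsection{The Adaptive Phase}

\paragraph{Variance Estimates.}
Let $m_j(t)$ count the rounds $s\le t$ that use source $j$, and let
$\hat\mu_{ij}(t)$ be the average reward over those that also use arm $i$.
The pooled estimate for $j\in S$ is
\begin{equation}\label{eq:pooled}
 \hat\sigma_j^2(t)=\frac{R_j(t)}{m_j(t)-K},\qquad
 R_j(t)=\sum_{s\le t:\,j_s=j}\big(X_s-\hat\mu_{i_sj}(t)\big)^2 .
\end{equation}

\begin{lemma}[Variances up to a Constant]\label{lem:var}
There is an event $\cE_2$ of probability at least $1-\delta/6$ such that,
on $\cH\cap\cE_1\cap\cE_2$,
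\[
 \tfrac12\sigma_j^2\le\hat\sigma_j^2(t)\le3\sigma_j^2
 \qquad\text{for all } j\in S \text{ and } t_0\le t\le T .
\]
\end{lemma}
\noindent See Appendix~\ref{app:var} for the proof. The summands in
\eqref{eq:pooled} depend on later rewards, so a martingale inequality does
not apply to them directly. We apply it to the increments of $R_j$.

\paragraph{Mean Estimates.}
Let $I_i(t)=\{s:\ M\tau_p<s\le t,\ i_s=i\}$ and $n_i(t)=|I_i(t)|$, and let
$\hat\mu_i(t)$ be the average reward over $I_i(t)$. The arm index is
\begin{equation}\label{eq:ucb}
 \ucb_t(i)=\hat\mu_i(t)+\frac{2}{n_i(t)}
 \sqrt{2L\sum\nolimits_{s\in I_i(t)}\hat\sigma_{j_s}^2(t)} .
\end{equation}
For the analysis, put $V_i(t)=\sum_{s\in I_i(t)}\sigma_{j_s}^2$ and
$r_i(t)=\sqrt{LV_i(t)}/n_i(t)$.

\begin{lemma}[Mean Concentration]\label{lem:mean}
There is an event $\cE_3$ of probability at least $1-\delta/3$ such that,
on $\cH\cap\cE_1\cap\cE_3$,
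\[
 |\hat\mu_i(t)-\mu_i|\le2r_i(t)
 \qquad\text{for all arms } i \text{ and } t_0\le t\le T .
\]
\end{lemma}
\noindent See Appendix~\ref{app:mean} for the proof.

\section{The Algorithm: \soar}

Algorithm~\ref{alg:soar} assembles these definitions. Its source index is
\[
 \lcb_t(j)=\hat\sigma_j^2(t)
 -2\sqrt{\frac{Q_j(t)\log(3MT/\delta)}{m_j(t)-K}} .
\]
Here $Q_j(t)=\max\{\kappa_j,\nu\}$ if the fourth moment $\kappa_j$ of
$\mathcal D(j)$ is known, and
$Q_j(t)=\max\{\bar\eta^2\hat\sigma_j^2(t),\nu\}$ otherwise. Our proofs use
no property of this index.

\begin{algorithm}[h]
\caption{\soar\ \citep{soar}}\label{alg:soar}
\begin{algorithmic}[1]
\STATE \pre: query every source $\tau_p$ times on arm $i_0$, and compute $S$.
\STATE Choose $\bar j\in S$ with $v_{\bar j}-w\ge c^2/2$ (any survivor if
there is none).
\STATE Query every arm $\alpha$ times through $\bar j$.
\STATE Query every $j\in S$ for $\beta$ rounds on one fixed arm.
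\FOR{$t=t_0+1,\dots,T$}
\STATE Play $i_t\in\arg\max_i\ucb_{t-1}(i)$ through
$j_t\in\arg\min_{j\in S}\lcb_{t-1}(j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[The Pruning Samples]\label{rem:convention}
The counts in \citet{soar} start at round $1$. However, their pooled
estimate is defined only for survivors, and their regret proof treats every
reward in an arm's average as coming from a survivor. We therefore start
the arm statistics after \pre, and leave the source statistics as printed.
Appendix~\ref{app:conventions} covers two other readings. If \emph{all}
statistics restart after \pre, Theorem~\ref{thm:main} holds unchanged. If
\emph{none} does, the original bounds hold when
$\bar\mu\ge c^2/(32\bar\eta)$, but they are false in general.
\end{remark}

\section{Regret Analysis of \soar}

\begin{theorem}[Main Result]\label{thm:main}
Run \soar\ with the budgets \eqref{eq:budgets}, using its own source rule or
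any other rule that selects $j_t\in S$ from past observations. With
probability at least $1-\delta$, if $\cH$ holds then
\begin{equation}\label{eq:main}
 \Reg_T\le\bar\mu\,(M\tau_p+K\alpha+M\beta)
 +\min\Big\{147L\sum_{i:\Delta_i>0}\frac{\smin^2}{\Delta_i},\
 13\,\smin\sqrt{KTL}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The event $\cE_1\cap\cE_2\cap\cE_3$ has probability at least $1-\delta$.
Suppose that it and $\cH$ hold, and let $t\ge t_0$. By Lemma~\ref{lem:var},
the bonus in \eqref{eq:ucb} lies between $2r_i(t)$ and
$\sqrt{24}\,r_i(t)\le5r_i(t)$. By Lemma~\ref{lem:prune},
$V_i(t)\le3\smin^2n_i(t)$. Lemma~\ref{lem:mean} now gives, for every arm,
\begin{equation}\label{eq:optimism}
 \mu_i\le\ucb_t(i)\le\mu_i+7r_i(t)\le\mu_i+7\smin\sqrt{3L/n_i(t)} .
\end{equation}
Suppose arm $i$ is played $N_i\ge1$ times after round $t_0$, the last time
in round $t+1$. Its index was then the largest, so $\ucb_t(i)\ge\mu^*$.
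Also $n_i(t)\ge\alpha+N_i-1\ge N_i$. Hence
\[
 N_i\Delta_i^2\le147L\smin^2 .
\]
For $\Delta_i>0$ this bounds $N_i\Delta_i$ both by $147L\smin^2/\Delta_i$
and by $\smin\sqrt{147LN_i}$. Sum over the arms, using
$\sum_i\sqrt{N_i}\le\sqrt{KT}$ for the second bound. The first $t_0$ rounds
add at most $\bar\mu T_0$.
\end{proof}

\begin{remark}[Recovering the Original Theorem]
\soar\ sets $\tau_p$ to its least allowed value. The first term of
\eqref{eq:main} is then $\tilde O(A)$, where
\[
 A=\frac{M\bar\eta^4\bar\mu}{c^4}+\frac{K\bar\eta^2\bar\mu}{c^2}
   +KM\bar\mu+\frac{M\bar\eta^4\bar\mu}{\nu}.
\]
The two bounds in Theorem~5.1 of \citet{soar} are
\begin{gather}
 \tilde O\Bigg(A+\sqrt{K^2Mc^2+\sum_{j:\,\sigma_j-\smin>\gamma}
 \frac{KQ_j(t)}{(\gamma+2\smin)^2}}
 +\sum_{i:\Delta_i>0}\frac{(\smin+\gamma)^2}{\Delta_i}\Bigg),\label{eq:old1}\\
 \tilde O\big(A+(\smin+c)\sqrt{KT}\big).\label{eq:old2}
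\end{gather}
Both follow from \eqref{eq:main} by adding nonnegative terms, for every
$\gamma>0$ and for known or unknown fourth moments. For larger $\tau_p$ the
term $\bar\mu M\tau_p$ must be kept, as it is in the original proof, since
\pre\ alone can cost that much.
\end{remark}

\begin{remark}[The Hypothesis]
The set $S$ is random. As in the original proof, the failure of \pre\ is
counted in $\delta$: the probability that $\cH$ holds and \eqref{eq:main}
fails is at most $\delta$. If $c\le\smin$, then $\cH$ always holds.
\end{remark}

\section{Discussion}

Under $\cH$, Lemma~\ref{lem:prune} gives $c\le\sqrt3\,\smin$. The pruning
stage thus already resolves the variances at the scale of $\smin^2$, and
its cost is the only price paid for finding a good source. The LCB rule may
improve the leading constant, but it is not needed for the order of the
bound.

\paragraph{Future Scope.}
Our argument does not concern the regime in which all survivors have
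variance below $c^2$. \citet{soar} treat it in a separate theorem, with
bounds in terms of $c$. Surviving variances can then differ by an arbitrary
factor, so this is where adaptive source selection could change the order
of the regret.

\appendix
\section*{Supplementary Material}

\section{Proof for \pre}\label{app:pre}

We use the inequality of \citet{hoeffding}: an average of $n$ independent
variables, each in an interval of length $B$, is within $B\sqrt{x/(2n)}$ of
its mean with probability at least $1-2e^{-x}$.

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Let $a_j$ and $q_j$ be the averages of $\varepsilon_s$ and
$\varepsilon_s^2$ over the pruning samples of source $j$. Let $\cE_1$ be
the event that, for all $j$,
\[
 |q_j-\sigma_j^2|\le\bar\eta^2\sqrt{\frac{\ell}{2\tau_p}}\le\frac{c^2}{45},
 \qquad a_j^2\le\frac{2\bar\eta^2\ell}{\tau_p}\le\frac{c^2}{512}.
\]
It fails with probability at most $4Me^{-\ell}=\delta/3$. We have
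$v_j=q_j-2\bar aa_j+\bar a^2$, where $\bar a$ is the average of the $a_j$.
On $\cE_1$, therefore,
\begin{equation}\label{eq:v}
 |v_j-\sigma_j^2|\le c^2/45+3c^2/512\le c^2/32 .
\end{equation}
Let $\bar\sigma^2$ be the largest surviving variance, so that
$\bar\sigma^2\ge c^2$ on $\cH$. The survival test and \eqref{eq:v} give
\begin{equation}\label{eq:key}
 \bar\sigma^2-\smin^2\le2w+c^2/16\le\tfrac23c^2\le\tfrac23\bar\sigma^2 .
\end{equation}
Thus $c^2\le\bar\sigma^2\le3\smin^2$. A survivor $j$ of variance
$\bar\sigma^2$ has $v_j-w\ge c^2-c^2/32-w\ge c^2/2$, so $\bar j$ exists.
Any choice of $\bar j$ has
$\sigma_{\bar j}^2\ge c^2/2-c^2/32\ge\frac49c^2$.
\end{proof}

\section{Proofs for the Adaptive Phase}\label{app:adaptive}

Both proofs use the following form of Freedman's inequality. Fix
$\lambda,x>0$, and let each $Z_s$ be determined by the first $s$ rounds,
with $\lambda|Z_s|\le1$. Then, with probability at least $1-e^{-x}$,
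\begin{equation}\label{eq:freedman}
 \sum_{s\le t}(Z_s-\E_sZ_s)\le\frac{3\lambda}4\sum_{s\le t}\E_sZ_s^2
 +\frac x\lambda\qquad\text{for all }t .
\end{equation}
Indeed, $e^y\le1+y+\frac34y^2$ for $|y|\le1$, so
$\exp\sum_{s\le t}(\lambda Z_s-\lambda\E_sZ_s-\frac34\lambda^2\E_sZ_s^2)$
is a nonnegative supermartingale starting at $1$. By Ville's maximal
inequality, it ever reaches $e^x$ with probability at most $e^{-x}$.

\subsection{Variance Estimates}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Fix a source $j$, and write $\sigma,m,R$ for $\sigma_j,m_j(t),R_j(t)$.
An average minimizes the sum of squared deviations, so
$R\le\sum_{s\le t}\ind{j_s=j}\varepsilon_s^2$. Apply \eqref{eq:freedman} to
these summands, with $\lambda=1/(3\bar\eta^2)$ and $x=\ell$. Since
$\varepsilon_s^4\le\bar\eta^2\varepsilon_s^2$, we get
\begin{equation}\label{eq:upper}
 R\le\tfrac54\sigma^2m+3\bar\eta^2\ell .
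\end{equation}

For a lower bound, let $Z_s=R_j(s)-R_j(s-1)$, which vanishes unless $j_s=j$.
Adding a point $y$ to $n$ points with average $\bar y$ increases their
centered sum of squares by $\frac n{n+1}(y-\bar y)^2$. So if $j_s=j$, then
\[
 Z_s=\omega_s(\varepsilon_s-b_s)^2,\qquad \omega_s=\frac n{n+1},
\]
where $n$ counts the earlier uses of the pair $(i_s,j)$ and $b_s$ is their
average noise ($b_s=0$ if $n=0$). Both are fixed before $\varepsilon_s$ is
drawn. Hence $\E_sZ_s=\omega_s(\sigma^2+b_s^2)\ge\omega_s\sigma^2$, and
$0\le Z_s\le4\bar\eta^2$. Applying \eqref{eq:freedman} to $-Z_s$, with
$\lambda=1/(24\bar\eta^2)$ and $x=\ell$, gives
\begin{equation}\label{eq:lower}
 R\ge\tfrac78\sum_{s\le t}\E_sZ_s-24\bar\eta^2\ell
  \ge\tfrac78\sigma^2W-24\bar\eta^2\ell,
 \qquad W:=\sum_{s\le t:\,j_s=j}\omega_s .
\end{equation}
Let $\cE_2$ be the event that \eqref{eq:upper} and \eqref{eq:lower} hold for
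all $j$ and $t$. It fails with probability at most $2Me^{-\ell}=\delta/6$.

Now work on $\cH\cap\cE_1\cap\cE_2$, with $j\in S$ and $t\ge t_0$, and put
$d=m-K$. Since $m\ge\tau_p+2K$, we have $m\le2d$, and
Lemma~\ref{lem:prune} gives $\sigma^2d\ge c^2\tau_p/3\ge288\bar\eta^2\ell$.
For each arm the weights $\omega_s$ run through
$0,\frac12,\frac23,\frac34,\dots$. The first two fall short of $\frac23$ by
$\frac56$ in total, and no other falls short. One arm has at least
$\beta\ge2K+3$ weights, so at least $2K$ weights exceed $\frac23$ by
$\frac1{12}$ or more. Thus $W\ge\frac23m-\frac56K+\frac16K=\frac23d$, and
\[
 \tfrac12\sigma^2d=\big(\tfrac7{12}-\tfrac1{12}\big)\sigma^2d\le R
 \le\big(\tfrac52+\tfrac1{96}\big)\sigma^2d\le3\sigma^2d .\qedhere
\]
\end{proof}

\subsection{Mean Estimates}\label{app:mean}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Apply \eqref{eq:freedman} with $x=L$ to
$Z_s=\pm\ind{s>M\tau_p,\,i_s=i}\,\varepsilon_s$, for each arm, each sign,
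and each $\lambda=3^{-k}/\bar\eta$ with integer $0\le k\le\log_3T$. There
are at most $KT$ applications, so they all hold on an event $\cE_3$ of
probability at least $1-\delta/3$. On this event, for each $\lambda$ in the
grid,
\[
 |\hat\mu_i(t)-\mu_i|\le\Big(\frac{3u}4+\frac1u\Big)r_i(t),
 \qquad u=\lambda\sqrt{V_i(t)/L}.
\]
On $\cH\cap\cE_1$ and for $t\ge t_0$, we have
$\frac49\bar\eta^2L\le\alpha\sigma_{\bar j}^2\le V_i(t)\le\bar\eta^2T$.
So $k=0$ gives $u\in[\frac23,\sqrt T]$, and some $k$ in the grid gives
$u\in[\frac23,2]$. On that interval $\frac{3u}4+\frac1u\le2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Other Treatments of the Pruning Samples}\label{app:conventions}

\subsection{Restarting All Statistics}

\begin{proposition}
Theorem~\ref{thm:main} remains true if the pruning samples are also omitted
from \eqref{eq:pooled}.
\end{proposition}

\begin{proof}
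Only Lemma~\ref{lem:var} needs a new argument, because we now know only
that $m\ge\beta$. We keep the notation of its proof. With $w\le c^2/4$, the
first inequality in \eqref{eq:key} gives $\smin^2\ge\frac7{16}c^2$ unless
$\cH\cap\cE_1$ is empty, so we may assume this bound. Then
$\sigma^2d\ge7\bar\eta^2\ell$ and $m\le2d$, and \eqref{eq:upper} still gives
$R\le3\sigma^2d$.

For the lower bound we use Hoeffding's lemma: if $Z$ lies in an interval of
length $B$, then $\log\E e^{-\lambda Z}\le-\lambda\E Z+\lambda^2B^2/8$.
When $j_s=j$, put $u=|b_s|/\bar\eta\in[0,1]$, so that
$0\le Z_s\le\omega_s\bar\eta^2(1+u)^2$. The function
$g(u)=(1+u)^4/16-u^2$ is maximized on $[0,1]$ at $\sqrt5-2$, where it is
less than $1/11$. With $\lambda=c^2/(2\bar\eta^4)$, using $\omega_s\le1$ and
$c\le\bar\eta$, we obtain
\[
 \log\E_se^{-\lambda Z_s}\le-\lambda\omega_s\big(\sigma^2-c^2g(u)\big)
 \le-\tfrac{11}{14}\lambda\omega_s\sigma^2 .
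\]
By Ville's inequality, with probability at least $1-e^{-\ell}$, for all $t$,
\[
 \frac R{\sigma^2}\ge\frac{11}{14}W-\frac{32\bar\eta^4\ell}{7c^4}
 \ge\frac{11}{14}W-\frac27(\beta-2K)+\log T .
\]
The last step uses $\beta-2K\ge16\bar\eta^4\ell/c^4+16\log(T/4)$. This bound
replaces \eqref{eq:lower} in the definition of $\cE_2$.

Now sum $\frac{11}{14}\omega_s-\frac12$ arm by arm. Only the first two terms
of an arm are negative, and they total more than $-1$. For an arm with at
least $\beta$ samples, the first $\beta$ terms total
$\frac27\beta-\frac{11}{14}\sum_{n\le\beta}\frac1n\ge\frac27\beta-1-\log T$.
Hence $\frac{11}{14}W\ge\frac m2+\frac27\beta-K-\log T$, and so
$R/\sigma^2\ge\frac m2-\frac37K\ge\frac d2$.
\end{proof}

\subsection{Restarting No Statistics}

Suppose that $I_i(t)$ includes the pruning rounds. Then \eqref{eq:ucb} needs
a variance estimate for each eliminated source. We allow either $v_j$ or,
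when $\tau_p\ge2K$, formula \eqref{eq:pooled}.

\begin{proposition}
For this variant, Theorem~\ref{thm:main} holds with
$7\bar\eta\sqrt{M\tau_pL}$ added to the right side of \eqref{eq:main}. The
bounds \eqref{eq:old1} and \eqref{eq:old2} follow if
$\bar\mu\ge c^2/(32\bar\eta)$. Without this condition both can fail.
\end{proposition}

\begin{proof}
For an eliminated source, \eqref{eq:v} holds for both $v_j$ and
$R_j/\tau_p=q_j-a_j^2$. Since $\sigma_j^2\ge c^2/3$, the conclusion of
Lemma~\ref{lem:var} extends to it. Lemma~\ref{lem:mean} holds with the same
proof, summing from round $1$. Thus $\mu_i\le\ucb_t(i)\le\mu_i+7r_i(t)$ as
before. Only the count for $i=i_0$ changes, because now
$V_i(t)\le3\smin^2n_i(t)+M\tau_p\bar\eta^2$. It becomes
\[
 (N_i\Delta_i)^2\le147L\smin^2N_i+49LM\tau_p\bar\eta^2 ,
\]
which increases each bound on $N_i\Delta_i$ by at most
$7\bar\eta\sqrt{M\tau_pL}$. If $\bar\mu\ge c^2/(32\bar\eta)$, then
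$\bar\eta\le\bar\mu\sqrt{\tau_p}$, and this term is at most
$7\sqrt L\,\bar\mu M\tau_p$.

For the last claim, let $h$ be a large integer. Take $K=M=2$,
$c=\gamma=\nu=1$, $\delta=\frac12$, $\bar\eta=h$, $T=h^5$, and the least
allowed $\tau_p$. Let the two noises be uniform on $\{\pm1\}$ and
$\{\pm h\}$, and let $\mu_1=\bar\mu=h^{-2}$, $\mu_2=0$ and $i_0=2$. Then
$\cH$ always holds and $T_0=o(T)$. The bounds \eqref{eq:old1} and
\eqref{eq:old2} are $\tilde O(h^2)$ and $\tilde O(h^{5/2})$.

On $\cE_1\cap\cE_2\cap\cE_3$, which has probability greater than $\frac12$,
source $2$ is eliminated. For $t\ge t_0$ we then have
$V_2(t)=(1+o(1))\tau_ph^2$ and $\hat\sigma_2^2\ge h^2-\frac1{32}$, so
\[
 \ucb_t(2)\ge\big(\sqrt8-2-o(1)\big)\frac{h\sqrt{L\tau_p}}{T}\ge16h^{-2}.
\]
On the other hand, $\ucb_t(1)\le h^{-2}+7\sqrt{L/n_1(t)}\le2h^{-2}$ once
$n_1(t)\ge T/3$. Arm $1$ is therefore played at most $T/3+1$ times, and
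$\Reg_T\ge h^3/2$.
\end{proof}

\end{document}
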